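# THE RATE OF A SECANT METHOD UNDER CYCLIC, RESHUFFLED AND RANDOM COLUMN REPLACEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The secant method of Polak and Mayne for inequality constrained optimization replaces one column of an $n\times n$ Hessian approximation per iteration, in cyclic order. This paper determines its local rate of convergence for arbitrary orders of replacement. Near a Kuhn-Tucker pair satisfying second order sufficiency, strict complementarity and linear independence, the guaranteed root rate (R-order) per $n$ iterations is asymptotic to $n/\ln n$ for cyclic replacement. It is almost surely $\sqrt n+\frac12\ln n+O(1)$ if the columns are reshuffled before each sweep. If they are drawn independently and uniformly, it is almost surely a constant less than $e$, which tends to $e$ as $n\to\infty$.

These rates are exact for sufficiently close starting data along almost every direction, under a condition on third derivatives which is generic unless the linearized active constraints fix a variable. When active bounds do fix variables, even two cyclic orders can have different rates.

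**Key Words:** Nonlinear programming, secant method, order of convergence, random reshuffling

## 1. Introduction

When gradients are expensive, it is attractive to spread the construction of a Hessian over many iterations. Polak and Mayne [1] do this for Wilson's method [2,3] by recomputing one finite difference column per iteration. As for the earlier secant method in [4], the root rate is at least $\tau_n$, the positive root of $t^{n+1}-t^n-1=0$. They assume that the columns are replaced cyclically and regard the particular order as immaterial. We ask how the rate depends on the order and, in particular, what is lost when the cycle is given up.

For first order methods, orderings have been studied at length. Cyclic coordinate descent can be much slower than its randomized version [5], although there are classes of problems on which it is faster [6]. Random choices have also entered quasi-Newton methods [7,8,9]. With one coordinate direction per iteration, the Broyden methods in [7,8] are column replacement methods with independent sampling. The error bounds in [7,8,9] for rank one updates have the form $\exp(-ci^2/n)$ after $i$ iterations, which corresponds to root rate one. Doubly exponential convergence is obtained in [10] for a BFGS method whose directions come from exact extreme eigenpairs.

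The closest earlier observation known to us is that of Rodomanov and Kropotov [11]. They found that random selection of components can reduce a superlinearly convergent incremental Newton method to linear convergence in the mean. Mean errors, however, can be governed by rare runs in which some index is never drawn, and they do not reveal the rate of a typical run.

In this paper, we attach to every order of replacement a sequence of integers $L_i$, and show that a small initial error $\delta$ is reduced to at most $(C\delta)^{L_i}$ in $i$ iterations. Under a nondegeneracy assumption, we prove a matching lower bound for typical starting data. We then determine the growth of $L_i$. The factor by which the number of correct digits is multiplied in $n$ iterations, in the long run, is as follows.

| Order of replacement | Factor |
|---|---|
| cyclic (the rate in [1]) | $\tau_n^n\sim n/\ln n$ |
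| a new random permutation in each sweep | $\sqrt n+\frac12\ln n+O(1)$ |
| the worst sequence of permutations | $\frac12(1+\sqrt{4n+1})$ |
| independent uniform draws | $e-o(1)$ |

Thus reshuffling is asymptotically as bad as the worst choice of permutations. For large $n$, and in the limit of high accuracy, it doubles the number of iterations, while independent uniform sampling multiplies that number by about $\ln n$.

## 2. Building Blocks for the Analysis

We are concerned with the problem

$$\min\{f(x)\mid g^j(x)\le 0,\ j=1,\dots,m\}, \tag{2.1}$$

where $f,g^j:\mathbb R^n\to\mathbb R$ are of class $C^3$, and $m=0$ is allowed. Let $\ell(x,y)\triangleq f(x)+\langle y,g(x)\rangle$. For $z=(x,y)$ we put $\|z\|\triangleq\|x\|+\|y\|$. The unit vectors of $\mathbb R^n$ are $u_1,\dots,u_n$, and $B^s$ is the symmetric part of a matrix $B$.

Fix a Kuhn-Tucker pair $\hat z=(\hat x,\hat y)$. Let $I\triangleq\{j\mid g^j(\hat x)=0\}$, let $A(x)$ be the Jacobian of $g^I\triangleq(g^j)_{j\in I}$, and let $\hat H\triangleq\partial^2\ell(\hat z)/\partial x^2$.

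**Assumption 1:** (i) $\hat y^j>0$ for $j\in I$; (ii) the rows of $A(\hat x)$ are linearly independent; (iii) $\hat H$ is positive definite on $V\triangleq\ker A(\hat x)$. □

Under this assumption the matrix

$$K\triangleq\begin{pmatrix}\hat H&A(\hat x)^T\\ A(\hat x)&0\end{pmatrix}$$

is nonsingular. The leading $n\times n$ block of $K^{-1}$ is $P=Z(Z^T\hat HZ)^{-1}Z^T$, where the columns of $Z$ form a basis of $V$. Hence $P$ is symmetric and positive semidefinite, with range $V$.

A *schedule* is a sequence $\sigma=(j_0,j_1,\dots)$ in $\{0,1,\dots,n\}$. The entry $0$ denotes an iteration in which no column is replaced, and is needed only in Example 4.1. The following is Algorithm 2.1 of [1], with an arbitrary schedule. As in [3], we select the nearest Kuhn-Tucker pair of the quadratic program.

**Algorithm 2.1** (Scheduled Secant Method)

*Data:* $z_0=(x_0,y_0)$, a symmetric matrix $H_0$, $\varepsilon>0$, a schedule $\sigma$.

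*Step 0:* Set $i=0$.

*Step 1:* Find the Kuhn-Tucker pair $(v_i,y_{i+1})$ nearest to $(0,y_i)$ of

$$\min\Big\{\langle\nabla f(x_i),v\rangle+\tfrac12\langle v,H_iv\rangle\ \Big|\ g(x_i)+\frac{\partial g(x_i)}{\partial x}v\le0\Big\}. \tag{2.2}$$

Set $x_{i+1}=x_i+v_i$. If $z_{i+1}=z_i$, stop.

*Step 2:* Set $\Delta_i=\min\{\|z_{i+1}-z_i\|,\varepsilon\}$. If $j_i=0$, set $H_{i+1}=H_i$. Otherwise obtain $H_{i+1}$ by replacing column $j_i$ of $H_i$ with

$$\frac1{\Delta_i}\big[\nabla_x\ell(x_{i+1}+\Delta_iu_{j_i},y_{i+1})-\nabla_x\ell(x_{i+1},y_{i+1})\big]. \tag{2.3}$$

*Step 3:* Increase $i$ by one and return to Step 1. □

We write

$$r_i\triangleq\|z_i-\hat z\|,\qquad \xi_i\triangleq x_i-\hat x,\qquad E_i\triangleq H_i-\hat H .$$

If the algorithm stops, we continue $\{z_i\}$ as a constant sequence. When $r_i\to0$, the *root rate* is $\liminf(\ln(1/r_i))^{1/i}$ (cf. [12, Section 9.2]). The letter $C$ denotes constants which depend only on the problem.

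The first lemma is a form of the standard perturbation analysis of (2.2); see [3].

**Lemma 2.1:** Suppose that Assumption 1 holds. If $(z_i,H_i)$ is sufficiently close to $(\hat z,\hat H)$, then Step 1 defines $z_{i+1}$ uniquely, and

$$r_{i+1}\le C(\|E_i\|+\|\xi_i\|)\|\xi_i\|, \tag{2.4}$$

$$\|\xi_{i+1}-PE_i^s\xi_i\|\le C(\|E_i\|^2+\|\xi_i\|)\|\xi_i\|. \tag{2.5}$$

Moreover, if $\xi_0=tw$ and $E_0=tB$, then $\xi_1=t^2(PB^sw+\phi(w)+o(1))$ as $t\to0$, where $\phi(w)$ does not depend on $B$.

*Proof:* Impose the constraints of (2.2) with $j\in I$ as equations, and set the other multipliers to zero. The optimality conditions become

$$\begin{pmatrix}H_i^s&A(x_i)^T\\A(x_i)&0\end{pmatrix}\begin{pmatrix}\xi_{i+1}\\ y_{i+1}^I-\hat y^I\end{pmatrix}=\begin{pmatrix}E_i^s\xi_i\\0\end{pmatrix}+\begin{pmatrix}\hat H\xi_i-\nabla_x\ell(x_i,\hat y)\\A(x_i)\xi_i-g^I(x_i)\end{pmatrix}. \tag{2.6}$$

The matrix is $K+O(\|E_i\|+\|\xi_i\|)$. The last vector is a homogeneous quadratic function of $\xi_i$ plus $o(\|\xi_i\|^2)$. Hence the solution of (2.6) satisfies all three estimates.

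At any pair $(v,y)$ near $(0,\hat y)$, the multipliers with $j\in I$ are positive and the linearized constraints with $j\notin I$ are slack. Therefore (2.6) gives a Kuhn-Tucker pair of (2.2), and it is the only one in a fixed neighborhood of $(0,\hat y)$. Consequently it is the one nearest to $(0,y_i)$. □

The truncation error in (2.3) is governed by

$$c_j\triangleq\frac12\,\frac{\partial^2\nabla_x\ell(\hat z)}{(\partial x^j)^2},\qquad S_j\triangleq(c_ju_j^T)^s,\qquad M_j\triangleq PS_j .$$

Indeed, by Taylor's formula, the vector (2.3) equals

$$\hat Hu_{j_i}+\Delta_i\,(c_{j_i}+o(1))+O(r_{i+1})\qquad\text{as } r_{i+1}+\Delta_i\to0. \tag{2.7}$$

A lower bound on the errors requires a further hypothesis, since the algorithm terminates finitely on a quadratic program once all the columns have been replaced.

**Assumption 2:** For all $j,k\in\{1,\dots,n\}$, $M_k\ne0$ and $M_j$ is one-to-one on the range of $M_k$. □

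By adding to $f$ a linear combination of the monomials $(x^j-\hat x^j)^2(x^l-\hat x^l)$, one can give $c_1,\dots,c_n$ arbitrary values without changing $\hat z$, $\hat H$ or $P$. The next lemma therefore shows that Assumption 2 is generic when no coordinate vanishes identically on $V$.

**Lemma 2.2:** Suppose that Assumption 1 holds and that $Pu_j\neq0$ for every $j$. Then Assumption 2 holds for all $(c_1,\dots,c_n)$ outside a proper algebraic set.

*Proof:* If $\dim V=1$, write $P=pp^T$, with every $p^j\ne0$. Then $M_j$ acts on $V$ as multiplication by $p^j\langle p,c_j\rangle$, and the assertion follows.

Let $\dim V\ge2$. Put $U_j=[u_j\ \ c_j]$ and $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, so that $S_j=\frac12U_jJU_j^T$. The range of $M_k$ lies in that of $PU_k$, and

$$U_j^TM_jPU_k=\tfrac12(U_j^TPU_j)J(U_j^TPU_k).$$

It is therefore enough that $\det(U_j^TPU_k)\neq0$ for all $j,k$. None of these polynomials vanishes identically. To see this, take a plane in $V$ containing $P^{1/2}u_j$ and $P^{1/2}u_k$, and choose $c_j,c_k$ so that the columns of $P^{1/2}U_j$, and also those of $P^{1/2}U_k$, form a basis of it. □

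## 3. The Rate of a Schedule

Call a segment of a schedule *complete* if it contains each of $1,\dots,n$. Let $a(i)$ be the largest $k\geq 0$ such that $(j_k,\dots,j_{i-1})$ is complete, with $a(i)=0$ if there is no such $k$. Once all the columns have been replaced, $a(i)$ is the iteration in which the oldest column of $H_i$ was computed. Define the *exponents* and the *rate* of the schedule by

$$L_0=1,\qquad L_{i+1}=L_i+L_{a(i)},\qquad \tau(\sigma)\triangleq\liminf_{i\to\infty}L_i^{1/i}. \tag{3.1}$$

**Theorem 3.1:** Suppose that Assumption 1 holds. There exist $C_1\ge1$ and $\delta_0\in(0,1/(2C_1)]$, independent of the schedule, such that if $\delta\triangleq\max\{r_0,\|E_0\|\}\le\delta_0$, then Algorithm 2.1 is well defined and

$$r_{i+1}\le C_1\delta\,r_i,\qquad r_i\le(C_1\delta)^{L_i}\qquad\text{for all } i. \tag{3.2}$$

In particular, the root rate is at least $\tau(\sigma)$.

*Proof:* Put $\bar r_0=\delta$ and $\bar r_i=r_i$ for $i\ge1$. Suppose that $r_{k+1}\le r_k/2$ for $k<i$. Then $\Delta_k\le2r_k$ and, by (2.7), a column computed in iteration $k<i$ has error at most $Cr_k$. Each column of $H_i$ was either computed in an iteration $k\ge a(i)$ or inherited from $H_0$, and in the latter case $a(i)=0$. Hence $\|E_i\|\le C\bar r_{a(i)}$. For small $\delta_0$, Lemma 2.1 applies and gives

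$$r_{i+1}\le C_1\bar r_{a(i)}r_i\le C_1\delta r_i\le r_i/2 .$$

This completes the induction, and shows that the algorithm can stop only at $\hat z$. Finally, $C_1\bar r_{i+1}\le(C_1\bar r_{a(i)})(C_1\bar r_i)$, so that $C_1\bar r_i\le(C_1\delta)^{L_i}$ by (3.1). □

**Remark 3.1:** The proof used only (2.4) and the bound $Cr_k$ on the error of a new column. Both hold for the iteration $x_{i+1}=x_i-H_i^{-1}F(x_i)$ near a nonsingular zero of a map $F$ with Lipschitz Jacobian, when column $j_i$ is replaced by that of $F'(x_i)$ or $F'(x_{i+1})$. Thus Theorem 3.1 also applies to the single coordinate versions of the Broyden methods in [7,8]. □

We next show that the exponents cannot be improved. For a schedule in which every column occurs, let $i_0$ be the least integer such that $(j_0,\dots,j_{i_0-1})$ is complete. We call this segment the *opening* of the schedule.

**Theorem 3.2:** Suppose that Assumptions 1 and 2 hold. Then almost every pair $(\zeta,B)$, with $\zeta\in\mathbb R^{n+m}$ and $B$ symmetric, has the following property. For every schedule in which each column occurs, there exist $c,t_0>0$, depending on the schedule only through its opening, such that Algorithm 2.1, started from

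$$z_0=\hat z+t\zeta,\qquad H_0=\hat H+tB,\qquad 0<t<t_0, \tag{3.3}$$

satisfies $r_i\ge\|\xi_i\|\ge(ct)^{L_i}$ for all $i$ and has root rate exactly $\tau(\sigma)$.

*Proof:* There are countably many openings, so it suffices to consider one of them. Below, $o(1)$ refers to $t\to0$, and is uniform in the iteration number and in the rest of the schedule.

By (3.2), $r_{k+1}=O(t)r_k$, and hence $\Delta_k=r_k(1+o(1))$. By (2.7), the column computed in iteration $k$ has error

$$r_k(c_{j_k}+o(1)). \tag{3.4}$$

(a) *The opening.* Let $\Pi_i$ be the diagonal projection onto the columns not replaced in iterations $0,\dots,i-1$. For $1\le i<i_0$, put $N_i=B\Pi_i+\|\zeta\|c_{j_0}u_{j_0}^T$ if $H_i$ still contains a column computed in iteration $0$, and $N_i=B\Pi_i$ otherwise. By (3.4), $E_i=t(N_i+o(1))$. Let $w_0$ be the $x$-part of $\zeta$, and define

$$w_1=PBw_0+\phi(w_0),\qquad w_{i+1}=PN_i^sw_i\quad(1\le i<i_0).$$

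Let $M=M_{j_{a(i_0)}}$. We claim that $Mw_{i_0}\ne0$ for almost every $(\zeta,B)$. For fixed $\zeta$, this vector is a polynomial in $B$, whose homogeneous part of degree $i_0$ is

$$MP(B\Pi_{i_0-1})^s\cdots P(B\Pi_0)^sw_0 .$$

Let $l=j_{i_0-1}$, so that $\Pi_iu_l=u_l$ for $i<i_0$. At $B=u_lu_l^T$ the last expression equals

$$w_0^l\,\langle u_l,Pu_l\rangle^{i_0-1}MPu_l. \tag{3.5}$$

If $Pu_l=0$, then $PS_lP=0$ and $M_l^2=0$, contrary to Assumption 2. Hence $\langle u_l,Pu_l\rangle>0$. Also $c_l\neq0$, so $u_l$ is in the range of $S_l$. Thus $Pu_l$ is a nonzero vector in the range of $M_l$, and $MPu_l\ne0$. It follows that (3.5) is nonzero whenever $w_0^l\ne0$, and the claim follows from Fubini's theorem.

Fix $(\zeta,B)$ with $w_0\neq0$ and $Mw_{i_0}\ne0$. Then $w_0,\dots,w_{i_0}$ are all nonzero, and Lemma 2.1 gives, successively,

$$\xi_i=t^{i+1}(w_i+o(1)),\qquad 0\le i\le i_0. \tag{3.6}$$

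Note that $L_i=i+1$ in this range.

(b) *The remaining iterations.* Let $i\ge i_0$. Column $j_{a(i)}$ of $H_i$ was computed in iteration $a(i)$, and all the others were computed later. By (3.2) and (3.4),

$$E_i^s=r_{a(i)}(S_{j_{a(i)}}+o(1)),\qquad \|\xi_i\|=o(1)\,r_{a(i)} .$$

Hence (2.5) yields

$$\xi_{i+1}=r_{a(i)}\big(M_{j_{a(i)}}\xi_i+o(1)\|\xi_i\|\big). \tag{3.7}$$

By Assumption 2, there is a $\mu\in(0,1]$ such that $\|M_jw\|\ge\mu\|w\|$ for all $j,k$ and all $w$ in the range of $M_k$. Choose $\kappa\in(0,\mu/2]$ with $\|Mw_{i_0}\|>\kappa\|w_{i_0}\|$. We show that, for small $t$,

$$\xi_i\neq0,\qquad\|M_{j_{a(i)}}\xi_i\|\ge\kappa\|\xi_i\|\qquad\text{for all } i\ge i_0. \tag{3.8}$$

For $i=i_0$ this follows from (3.6). Suppose that it holds up to $i$, and put $w=M_{j_{a(i)}}\xi_i$. Then $r_{a(i)}>0$, and (3.7) reads $\xi_{i+1}=r_{a(i)}(w+o(1)\|w\|)$. Consequently $\xi_{i+1}\neq0$ and $\|M_j\xi_{i+1}\|\ge(\mu-o(1))\|\xi_{i+1}\|$ for every $j$. This proves (3.8), and also gives

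$$\|\xi_{i+1}\|\ge\tfrac\kappa2\,\|\xi_{a(i)}\|\,\|\xi_i\|,\qquad i\ge i_0 .$$

Thus $\eta_i\triangleq\frac\kappa2\|\xi_i\|$ satisfies $\eta_{i+1}\ge\eta_{a(i)}\eta_i$ for $i\ge i_0$. By (3.6), there is a $c>0$ such that $\eta_i\ge(ct)^{L_i}$ for $i\le i_0$ and small $t$. By (3.1), this inequality holds for all $i$. Together with (3.2), it shows that $\ln(1/r_i)/L_i$ lies between two positive constants. □

## 4. Cyclic and Random Schedules

It remains to determine the growth of the exponents. We call $\rho\triangleq\tau^n$ the *rate per sweep*. Since $a(\cdot)$ is nondecreasing and $a(i)\le i$, the sequence $\{L_i\}$ is increasing and convex, and $L_{i+1}\le2L_i$.

For real $\nu\geq 1$, let $\tau_\nu>1$ be the root of $t^\nu(t-1)=1$. The number $R=\tau_\nu^\nu$ satisfies $\ln R=\nu\ln(1+1/R)$, and therefore

$$\tau_\nu^\nu\sim\frac{\nu}{\ln\nu},\qquad\tau_\nu-1\sim\frac{\ln\nu}{\nu}\qquad\text{as }\nu\to\infty. \tag{4.1}$$

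We write $h_n\triangleq1+\frac12+\dots+\frac1n$.

A schedule *consists of sweeps* if each block $(j_{sn},\dots,j_{sn+n-1})$, $s=0,1,\dots$, is a permutation of $1,\dots,n$. It is *cyclic* if these permutations coincide. For $s\ge1$ and $0\le q<n$, let $p_{s,q}$ be the largest $p$ such that the first $p$ columns of sweep $s-1$ are all among the first $q$ columns of sweep $s$. Put

$$X_s\triangleq\sum_{q=0}^{n-1}p_{s,q},\qquad\Lambda_s\triangleq L_{sn}.$$

**Lemma 4.1:** (a) Every schedule has $\tau\le\tau_n$, with equality if it is cyclic.

(b) If the schedule consists of sweeps, then, for $s\ge2$,

$$\Lambda_s+n\Lambda_{s-1}+X_s\Lambda_{s-2}\ \le\ \Lambda_{s+1}\ \le\ (1+X_s/n)\Lambda_s+n\Lambda_{s-1}. \tag{4.2}$$

Hence $\rho\ge\frac12(1+\sqrt{4n+1})$, with equality if each sweep reverses the preceding one.

*Proof:* (a) We have $a(i)\le\max\{0,i-n\}$, with equality for a cyclic schedule. By induction, the cyclic exponents are the largest. For $i\ge n$ they satisfy the same recurrence as $\tau_n^i$, so they lie between two positive multiples of that sequence.

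(b) By definition, $a(sn+q)=(s-1)n+p_{s,q}$. Hence

$$\Lambda_{s+1}=\Lambda_s+\sum_{q=0}^{n-1}L_{(s-1)n+p_{s,q}} .$$

Since $\{L_i\}$ is convex and $L_{(s-1)n+1}-L_{(s-1)n}=\Lambda_{s-2}$, we have

$$\Lambda_{s-1}+p\Lambda_{s-2}\le L_{(s-1)n+p}\le\Lambda_{s-1}+\frac pn\Lambda_s,\qquad0\le p\le n .$$

Summation gives (4.2). The last assertion follows because $\rho=\liminf\Lambda_s^{1/s}$, $X_s\geq0$ always, and $X_s=0$ when sweep $s$ reverses sweep $s-1$. □

Thus, under Assumption 2, the choice among cyclic orders is indeed immaterial to the rate. This can fail when bounds are active.

**Example 4.1:** Let $1\le d<n$, and minimize $f_1(x^1,\dots,x^d)+\sum_{j>d}x^j$ subject to $x^j\ge0$, $j>d$. Suppose that the unconstrained problem $\min f_1$ satisfies Assumptions 1 and 2. Start with $x_0^j=0$ for $j>d$, with unit multipliers, and with $H_0$ zero outside its leading $d\times d$ block. These properties persist. The algorithm therefore reduces to Algorithm 2.1 for $f_1$, with the entries $j_i>d$ replaced by $0$, and Theorems 3.1 and 3.2 apply to this reduced schedule.

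Take a cyclic order in which the columns $j\le d$ are replaced in iterations $k_1<k_2<\cdots$, and let $n_l=k_{l+1}-k_l$. After the opening, $a(i)=k_{l+1}-n$ for $k_l<i\le k_{l+1}$. Hence a solution $\{Y_i\}$ of the recurrence in (3.1) with $Y_{i+n}=\rho Y_i$ is determined by the relations

$$(\rho+1-n_l)\,Y_{k_{l+1}}=(\rho+1)\,Y_{k_l}.$$

A positive solution of this kind exists when $\rho$ is the unique root, greater than $\max_ln_l-1$, of

$$\rho\prod_{l=1}^d\Big(1-\frac{n_l}{\rho+1}\Big)=1. \tag{4.3}$$

Any two positive solutions of the recurrence have bounded ratio, so this root is the rate per $n$ iterations.

Now let $n=2d$. If the free variables are consecutive in the cycle, then $\rho>n/2$. If they alternate with the others, then (4.3) gives $\rho\ln\rho\sim n$, so that $\rho\sim n/\ln n$. □

We consider three random rules.

- **(R)** *Reshuffling.* The sweeps are independent, uniformly distributed permutations.
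- **(I)** *Independent sampling.* The $j_i$ are independent, and $j_i=j$ with probability $\pi_j>0$, $j=1,\dots,n$.
- **(O$_k$)** *Sampling among the $k$ oldest.* The columns are kept in a list. In each iteration, one of the last $k$ positions is drawn uniformly and independently. The column in that position is replaced and moved to the front.

Rule (O$_1$) is cyclic, and (O$_n$) is independent uniform sampling.

For (I), let $b_i=j_i$. For (O$_k$), let $b_i$ be the position drawn in iteration $i$. In both cases the $b_i$ are independent and identically distributed, and *the completeness of $(j_l,\dots,j_{i-1})$ is determined by the word $(b_l,\dots,b_{i-1})$*. For (O$_k$), this holds because, when $q$ distinct columns have been drawn since iteration $l$, they occupy the first $q$ positions, so the next column is new exactly when its position exceeds $q$.

Under these rules (3.1) is a Fibonacci recurrence with random delays. For such recurrences, typical growth can differ from growth in the mean [13], so a computation of $\mathbb EL_i$ does not suffice. We use the following form of Kingman's theorem [14]. Let $\theta$ be the shift on a sequence of independent, identically distributed variables, and let $F_i\ge0$ be integrable functions of the sequence with $F_{l+i}\le F_l+F_i\circ\theta^l$. Then $F_i/i$ converges to a constant, almost surely and in the mean.

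**Lemma 4.2:** For each of the three rules there is a constant $\tau\geq1$ such that $i^{-1}\ln L_i\to\ln\tau$, almost surely and in the mean.

*Proof:* Let $a'$ and $L'$ belong to the shifted schedule $(j_l,j_{l+1},\dots)$. Then $a(l+i)\le l+a'(i)$, and induction on $i$ gives $L_{l+i}\le L_lL_i'$. For (I) and (O$_k$), apply Kingman's theorem to $\ln L_i$ and the sequence $\{b_i\}$. For (R), apply it to $\ln\Lambda_s$ and the sequence of sweeps, and use the monotonicity of $L_i$. □

**Lemma 4.3:** For rule (I) or (O$_k$), let $T$ be the length of the opening. Then

$$\tau^{-\mathbb ET}\ \le\ \tau-1\ \le\ \mathbb E\,\tau^{-T}. \tag{4.4}$$

*Proof:* Put $\nu=\mathbb ET<\infty$ and $\gamma_i=\ln(L_{i+1}/L_i)\geq0$. By (3.1),

$$\gamma_i=\psi(G_i),\qquad\text{where}\quad\psi(u)\triangleq\ln(1+e^{-u}),\quad G_i\triangleq\sum_{l=a(i)}^{i-1}\gamma_l .$$

Interchanging the order of summation, we obtain

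$$\sum_{i<N}G_i\le\sum_{l<N}\gamma_lW_l,\qquad W_l\triangleq\#\{i>l\mid a(i)\le l\}.$$

Now $W_l$ is the length of the shortest complete segment which begins with $j_{l+1}$. It has the law of $T$ and depends only on $b_{l+1},b_{l+2},\dots$. On the other hand, $\gamma_l$ depends only on $b_0,\dots,b_{l-1}$. Hence

$$\sum_{i<N}\mathbb EG_i\le\nu\,\mathbb E\ln L_N .$$

Since $\psi$ is convex and decreasing, Jensen's inequality gives

$$\frac1N\mathbb E\ln L_N=\frac1N\sum_{i<N}\mathbb E\psi(G_i)\ge\psi\Big(\frac\nu N\mathbb E\ln L_N\Big).$$

In the limit, $\ln\tau\ge\ln(1+\tau^{-\nu})$. This is the first inequality in (4.4), and it shows that $\tau>1$.

For the second, let $\bar L_i=\mathbb EL_i$. For $1\le s\le i$, consider the event that the shortest complete segment ending with $j_{i-1}$ has length $s$. Its probability is $\mathbb P(T\le s)-\mathbb P(T\le s-1)=\mathbb P(T=s)$. It depends only on $b_{i-s},\dots,b_{i-1}$, and so is independent of $L_{i-s}$. Therefore

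$$\bar L_{i+1}=\bar L_i+\sum_{s=1}^i\mathbb P(T=s)\bar L_{i-s}+\mathbb P(T>i).$$

For $t>1$, it follows that $Q_N\triangleq\sum_{i=0}^N\bar L_it^{-i}$ satisfies

$$Q_N\le1+\nu+t^{-1}(1+\mathbb Et^{-T})\,Q_N .$$

If $\mathbb Et^{-T}<t-1$, then $Q_N$ is bounded, so $\bar L_i=O(t^i)$. Since $\mathbb E\ln L_i\le\ln \bar L_i$, this implies $\tau\le t$. If the second inequality in (4.4) were false, some $t\in(1,\tau)$ would satisfy $\mathbb Et^{-T}<t-1$, which is a contradiction. □

**Theorem 4.1:** The almost sure rates $\tau$ and $\rho=\tau^n$ of the random rules satisfy the following.

(a) For rule (R), as $n\to\infty$,

$$\rho=\sqrt n+\tfrac12\ln n+O(1).$$

(b) For rule (I), with any probabilities, $\tau<1+1/n$, and hence $\rho<e$. With equal probabilities, $\tau\ge\tau_{nh_n}$, and $\rho\to e$ as $n\to\infty$.

(c) For rule (O$_k$), as $n\to\infty$, uniformly in $1\le k\le n$,

$$\tau-1=(1+o(1))\,\frac{\ln n}{n+k\ln n}.$$

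*Proof:* (a) The variable $X_s$ is independent of sweeps $0,\dots,s-1$, which determine $\Lambda_0,\dots,\Lambda_s$. Its law does not depend on $s$; let $X$ have this law.

The number $p_{s,q}$ is the length of the initial run $1,2,\dots$ contained in a uniform $q$-element subset of $\{1,\dots,n\}$. Hence

$$\mathbb Ep_{s,q}=\frac q{n-q+1},\qquad\mathbb P(p_{s,q}\ge p)\le\Big(\frac qn\Big)^p,\qquad\mathbb Ep_{s,q}^2\le\frac{2n^2}{(n-q)^2}.$$

Summing over $q$, and using Minkowski's inequality, we get

$$\mathbb EX=(n+1)(h_{n+1}-1)-n=n\ln n+O(n),\qquad\mathbb EX^2\le2n^2h_n^2. \tag{4.5}$$

Let $\beta=1+\mathbb EX/n$. The right side of (4.2) gives $\mathbb E\Lambda_{s+1}\le\beta\,\mathbb E\Lambda_s+n\,\mathbb E\Lambda_{s-1}$. Since $\mathbb E\ln\Lambda_s\le\ln\mathbb E\Lambda_s$, it follows that

$$\rho\le\tfrac12\big(\beta+\sqrt{\beta^2+4n}\,\big)=\sqrt n+\tfrac12\ln n+O(1). \tag{4.6}$$

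For the reverse inequality, put $\lambda_s=\mathbb E\ln\Lambda_s$ and $\chi(u)=\mathbb E\ln(n+Xe^{-u})$. The function $\chi$ is convex. The left side of (4.2) gives

$$\ln\Lambda_{s+1}-\ln\Lambda_{s-1}\ge\ln\big(n+X_s\Lambda_{s-2}/\Lambda_{s-1}\big).$$

By independence and Jensen's inequality, $\lambda_{s+1}-\lambda_{s-1}\ge\chi(\lambda_{s-1}-\lambda_{s-2})$. Average over $2\le s\le N$, use convexity once more, and let $N\to\infty$. Since $\lambda_s/s\to\ln\rho$, we obtain

$$2\ln\rho\ge\chi(\ln\rho)\ge\ln n+\frac{\mathbb EX}{n\rho}-\frac{\mathbb EX^2}{2n^2\rho^2}.$$

By Lemma 4.1(b) and (4.6), $\rho=\sqrt n+O(\ln n)$. By (4.5), the right side is therefore $\ln n+(\ln n+O(1))/\sqrt n$. Exponentiation gives $\rho\ge\sqrt n+\frac12\ln n+O(1)$.

(b) We use the standard device of making the draws at the jumps of an independent Poisson process of unit rate. Let $\Theta$ be the time at which every column has been drawn. It is a sum of $T$ independent unit exponential variables, so $\mathbb Ee^{-\Theta/n}=\mathbb E(1+1/n)^{-T}$. It is also the maximum of independent exponential variables with rates $\pi_j$. Since $\ln(1-e^{-u})$ is concave,

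$$\mathbb P(\Theta\le u)=\prod_{j=1}^n(1-e^{-\pi_ju})\le(1-e^{-u/n})^n .$$

Consequently,

$$\mathbb E(1+1/n)^{-T}\le\int_0^\infty\frac1ne^{-u/n}(1-e^{-u/n})^n\,du=\frac1{n+1}<\frac1n .$$

In view of the second inequality in (4.4), this excludes $\tau\ge1+1/n$.

With equal probabilities, $\mathbb ET=nh_n$, and the first inequality in (4.4) gives $\tau\ge\tau_{nh_n}$. By (4.1), $\tau_{nh_n}-1\sim1/n$. Hence $\rho\to e$.

(c) Here $T$ is $n-k$ plus a sum of independent geometric variables with success probabilities $q/k$, $q=1,\dots,k$. Thus

$$\mathbb ET=n-k+kh_k,\qquad\mathbb E\tau^{-T}=\tau^{-(n-k)}\prod_{q=1}^k\frac q{q+\alpha},\quad\text{where }\alpha\triangleq k(\tau-1).$$

Considering separately $k<n/(\ln n)^2$ and $k\ge n/(\ln n)^2$, we find that $\mathbb ET\sim n+k\ln n$, uniformly in $k$. The lower bound now follows from $\tau\ge\tau_{\mathbb ET}$ and (4.1). It also shows that $-\ln(\tau-1)\le(1+o(1))\ln n$.

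For $k<n/(\ln n)^2$, the upper bound follows from $\tau\le\tau_n$. For larger $k$, the inequality $\tau\le\tau_n$ gives $\alpha=O(\ln n)$, so that

$$\sum_{q=1}^k\ln\Big(1+\frac\alpha q\Big)\ge\sum_{q=1}^k\frac\alpha{q+\alpha}\ge\alpha\ln\frac k{1+\alpha}=(1-o(1))\,\alpha\ln n .$$

Since $\ln\tau\sim\tau-1$, the second inequality in (4.4) yields

$$(1-o(1))(\tau-1)(n+k\ln n)\le-\ln(\tau-1)\le(1+o(1))\ln n,$$

as required. □

**Corollary 4.1:** Suppose that Assumption 1 holds, and let the schedule be generated by one of the three rules, with rate $\tau$ as in Theorem 4.1.

(a) If $\max\{r_0,\|E_0\|\}\le\delta_0$, then Algorithm 2.1 converges to $\hat z$, almost surely with root rate at least $\tau$.

(b) If Assumption 2 also holds, then, for almost every $(\zeta,B)$, the probability that the algorithm started from $(\hat z+t\zeta,\hat H+tB)$ has root rate exactly $\tau$ tends to one as $t\downarrow0$.

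*Proof:* Part (a) follows from Theorem 3.1 and Lemma 4.2. For (b), the opening is almost surely finite, so the number $t_0$ in Theorem 3.2 is an almost surely positive random variable. Hence $\mathbb P(t<t_0)\to1$. □

## Conclusion

The cycle is an essential part of the secant method. For $n=100$, the rate per sweep is about $29$ with cyclic replacement, while the bounds above place it between $10.5$ and $12.4$ with reshuffling, and between $2.4$ and $2.71$ with independent uniform draws. The loss under reshuffling is not explained by the average age of the oldest column. That age is about $3n/2$, and a constant delay of this size would give $n^{2/3+o(1)}$ rather than $\sqrt n$.

A limited amount of randomness is harmless. By Theorem 4.1(c), sampling among the $k$ oldest columns retains $\ln\tau\sim\ln\tau_n$ precisely when $k=o(n/\ln n)$. Even independent uniform sampling has almost sure root rate at least $\tau_{nh_n}>1$. By Remark 3.1, the same holds for the random coordinate Broyden method, whose convergence is therefore asymptotically faster than any bound of the form $\exp(-ci^2/n)$.

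These results are local and asymptotic. All schedules have $L_i=i+1$ until every column has been replaced, so for large $n$ the differences appear only at high precision. We have not determined the exact almost sure rates for fixed $n$, nor whether the lower bound of Theorem 3.2 holds for almost all starting data in a fixed neighborhood.

## References

[1] E. Polak and D.Q. Mayne, "A robust secant method for optimization problems with inequality constraints," Memorandum UCB/ERL M79/2, Electronics Research Laboratory, University of California, Berkeley, 1978.

[2] R.B. Wilson, "A simplicial algorithm for concave programming," dissertation, Harvard University, 1963.

[3] S.M. Robinson, "Perturbed Kuhn-Tucker points and rates of convergence for a class of nonlinear-programming algorithms," *Mathematical Programming*, vol. 7 (1974), pp. 1-16.

[4] E. Polak, "A globally converging secant method with applications to boundary value problems," *SIAM J. Numer. Anal.*, vol. 11 (1974), pp. 529-537.

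[5] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Mathematical Programming*, vol. 185 (2021).

[6] M. Gürbüzbalaban, A. Ozdaglar, N.D. Vanli and S.J. Wright, "Randomness and permutations in coordinate descent methods," arXiv:1803.08200.

[7] H. Ye, D. Lin and Z. Zhang, "Greedy and random Broyden's methods with explicit superlinear convergence rates in nonlinear equations," arXiv preprint, 2021.

[8] C. Liu, C. Chen, L. Luo and J.C.S. Lui, "Block Broyden's methods for solving nonlinear equations," *Advances in Neural Information Processing Systems*, vol. 36 (2023).

[9] D. Lin, H. Ye and Z. Zhang, "Explicit convergence rates of greedy and random quasi-Newton methods," *J. Machine Learning Research*, vol. 23 (2022).

[10] "Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence," arXiv:2612.45875.

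[11] A. Rodomanov and D. Kropotov, "A superlinearly-convergent proximal Newton-type method for the optimization of finite sums," *Proc. 33rd International Conference on Machine Learning*, 2016.

[12] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[13] E. Ben-Naim and P.L. Krapivsky, "Growth and structure of stochastic sequences," *J. Phys. A*, vol. 35 (2002).

[14] J.F.C. Kingman, "The ergodic theory of subadditive stochastic processes," *J. Royal Statistical Society, Ser. B*, vol. 30 (1968), pp. 499-510.
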